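\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Inconsistency of diagonal scaling in high dimensions:\\
an elementary proof and the corrected limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sei predicted by the replica method that, for Gaussian data with a spiked
covariance and dimension proportional to the sample size, the diagonal scaling
of the sample covariance matrix is inconsistent but not strongly inconsistent.
We prove this on the whole range of parameters he considered and find the
almost sure limit of the angle. His formulas for the limit need correction:
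we show that they underestimate the angle at every parameter value. The proof
consists of writing down the density of the scaling vector and bounding it by
a transformed Gaussian density.
\end{abstract}

\section{Main results}

Let $X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows, where
$n\ge p\ge2$ and $\Sigma$ is positive definite, and put $S=X^\top X/n$.
Write $\R_+=(0,\infty)$ and $\one=(1,\dots,1)^\top$. For $w\in\R_+^p$, let
$W=\mathrm{diag}(w)$ and $1/w=W^{-1}\one$. Almost surely $S$ is positive
definite, and then the equation $WSW\one=\one$, that is,
\begin{equation}\label{eq:scaling}
 Sw=1/w,
\end{equation}
has exactly one solution $\hat w\in\R_+^p$ \cite{MO}. The solution with
$\Sigma$ in place of $S$ is denoted by $w_0$. Our subject is the cosine
similarity
\[
 \rho_p=\frac{\hat w^\top w_0}{\|\hat w\|\,\|w_0\|}
 \qquad\text{as } p\to\infty \text{ and } \alpha_p:=n/p\to\alpha\in[1,\infty).
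\]

The question was raised by Sei \cite{Sei}, whose non-rigorous replica
calculation gave limits strictly between $0$ and $1$. A limit below $1$ means
that $\hat w$ is inconsistent, and a positive limit means that it is not
strongly inconsistent. Sufficient conditions for consistency with growing $p$
were later given in \cite{BSY}. We know of no earlier rigorous determination
of the limit in the proportional regime.

Throughout, $Z$ is a standard normal variable. We begin with the identity
covariance, for which $w_0=\one$.

\begin{theorem}\label{thm:identity}
If $\Sigma=I$ and $\alpha_p\to\alpha\in[1,\infty)$, then almost surely
\begin{equation}\label{eq:identity}
 \lim_{p\to\infty}\rho_p
 =\E\sqrt{1-\frac1{2\alpha}+\frac{Z^2}{4\alpha}}\ \in(0,1).
\end{equation}
\end{theorem}

The second result concerns the spike model
\begin{equation}\label{eq:spike}
 \Sigma=I+\Omega\,\one\one^\top/p,\qquad \Omega\ge0,
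\end{equation}
for which $w_0=(1+\Omega)^{-1/2}\one$. Let $\psi(x)=(x+\sqrt{x^2+4})/2$, the
positive root $v$ of $v-1/v=x$.

\begin{theorem}\label{thm:spike}
Assume \eqref{eq:spike} and $\alpha_p\to\alpha\in[1,\infty)$. The equations
\begin{equation}\label{eq:system}
 \mu=\E V,\qquad \nu=\E V^2,\qquad\text{where}\quad
 V=\psi\Bigl(\sqrt{\frac{\nu+\Omega\mu^2}{\alpha}}\,Z-\Omega\mu\Bigr),
\end{equation}
have exactly one solution $(\mu,\nu)\in\R_+^2$, and almost surely
\[
 \lim_{p\to\infty}\rho_p=\frac{\mu}{\sqrt\nu}\ \in(0,1).
\]
\end{theorem}

These theorems have the hypotheses of Claims~1 and~2 of \cite{Sei}, and they
confirm inconsistency without strong inconsistency. The values of the limits,
however, are different. For instance, Claim~1 gives
\begin{equation}\label{eq:sei1}
 \frac{1-\frac3{8\alpha}}{\sqrt{1-\frac1{2\alpha}}},
\end{equation}
which is the strict upper bound for \eqref{eq:identity} obtained from
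$\sqrt{1+x}<1+x/2$, $x>0$. In fact \emph{the formulas in both claims are false
for all $\alpha$ and $\Omega$} (Proposition~\ref{prop:compare}). They cannot be
proved as printed, and Theorems~\ref{thm:identity} and~\ref{thm:spike} are
their corrected forms.

Our method is that of Kac and Rice. It was applied to high-dimensional
empirical risks in \cite{MBB}, and the closest work is \cite{AMS}, where it
locates the minimizers of general convex risks with the help of random matrix
theory and large deviations. For \eqref{eq:scaling}, we find that these tools
can be replaced by the inequality $x^j/j!\le e^x$. The change of variables used
below was suggested by the auxiliary problem of the convex Gaussian min-max
theorem \cite{Gordon,TOH}, but no Gaussian comparison or concentration theorem
enters the proof.

Section~\ref{sec:proof} proves the two theorems.
Section~\ref{sec:compare} compares them with the replica solution, and
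Section~\ref{sec:discussion} gives extensions and open questions. Two lemmas
and the comparison are proved in the appendices.

\section{Proof based on the exact density}\label{sec:proof}

We show that an explicit function of $\hat w$ behaves like a Gaussian vector,
and then solve for $\hat w$ coordinate by coordinate.

\subsection{A Gaussian bound for the density}

In this subsection $\Sigma$ is any positive definite matrix. For positive
definite $A$ and $w\in\R_+^p$, put
\[
 s_A(w)=\sqrt{\frac{w^\top Aw}{p}},\qquad
 A_w=A-\frac{Aww^\top A}{w^\top Aw},\qquad
 T_A(w)=\frac{Aw}{s_A(w)}-\frac1w .
\]
Since $A_w$ is positive semidefinite, the Jacobian matrix
\[
 DT_A(w)=W^{-2}+A_w/s_A(w)
\]
is positive definite. As $\R_+^p$ is convex, $T_A$ is injective and is a
diffeomorphism onto an open set. Equation \eqref{eq:scaling} gives
$s_S(\hat w)=1$, so $\hat w$ is the zero of $T_S$. The function we study is
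$T_\Sigma(\hat w)$.

Let $\varphi$ be the density of $N(0,\Sigma/\alpha_p)$. Write $x_+=\max(x,0)$
and $c_n=\E Z_+^{n-1}=2^{n/2-1}\Gamma(n/2)/\sqrt{2\pi}$, and abbreviate
$s=s_\Sigma(w)$. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:density}
The vector $\hat w$ has the density
\[
 f(w)=\frac1{c_n}\Bigl(\frac{\sqrt n}{s}\Bigr)^{n-1}\varphi(1/w)\;
 \E\det\bigl(W^{-2}+Y^\top Y/n\bigr),
\]
where the matrix $Y$ has $n-1$ independent $N(0,\Sigma_w)$ rows.
\end{lemma}

\begin{lemma}\label{lem:det}
For the same $Y$,
\[
 \E\det\bigl(W^{-2}+Y^\top Y/n\bigr)
 \le (n-1)!\,\Bigl(\frac sn\Bigr)^{n-1}e^{n/s}\det DT_\Sigma(w).
\]
\end{lemma}

When the lemmas are combined, the powers of $s$ cancel. The factor $e^{n/s}$
completes a square: from
\[
 T_\Sigma(w)^\top\Sigma^{-1}T_\Sigma(w)=p-2p/s+(1/w)^\top\Sigma^{-1}(1/w)
\]
we get $e^{n/s}\varphi(1/w)=e^{n/2}\varphi(T_\Sigma(w))$. Therefore
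\[
 f(w)\le C_n\,\varphi(T_\Sigma(w))\det DT_\Sigma(w),\qquad
 C_n=\frac{(n-1)!\,e^{n/2}}{c_n\,n^{(n-1)/2}}\sim2\sqrt{\pi n},
\]
by Stirling's formula. Changing variables, we obtain the key inequality
\begin{equation}\label{eq:key}
 \Prob\bigl(T_\Sigma(\hat w)\in B\bigr)\le C_n\int_B\varphi(x)\dd x
 \qquad\text{for all Borel sets } B\subset\R^p .
\end{equation}

\subsection{Derivation of Theorem~\ref{thm:identity} and
Theorem~\ref{thm:spike}}\label{sec:derivation}

Assume \eqref{eq:spike}. Put $\xi=T_\Sigma(\hat w)$ and
$z=\sqrt{\alpha_p}\,\Sigma^{-1/2}\xi$, so that
\begin{equation}\label{eq:xi}
 \xi_i=\frac{z_i+(\sqrt{1+\Omega}-1)\bar z}{\sqrt{\alpha_p}},\qquad
 \bar z=\frac1p\sum_i z_i .
\end{equation}

\paragraph{The law of large numbers.}
Let $\E h(Z)^4<\infty$ and $\varepsilon>0$. If $z$ were standard Gaussian, the
event $|p^{-1}\sum_ih(z_i)-\E h(Z)|>\varepsilon$ would have probability
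$O(p^{-2})$, by Markov's inequality for the fourth moment. By \eqref{eq:key},
its actual probability is $O(p^{-3/2})$, which is summable. Apply the
Borel--Cantelli lemma to $h(x)=x^2$ and to the indicators of half-lines with
rational endpoints. Almost surely, the empirical distribution of the $z_i$
converges to $N(0,1)$ weakly and with its second moment. We fix such an outcome
from now on.

The function $x^2$ is then uniformly integrable under these empirical
distributions. Hence $\bar z\to0$, and by \eqref{eq:xi},
\begin{equation}\label{eq:lln}
 \frac1p\sum_ih_p(\xi_i)\to\E h(Z/\sqrt\alpha)
\end{equation}
whenever $h$ is continuous, $h_p\to h$ locally uniformly, and
$|h_p(x)|\le M(1+x^2)$ for some constant $M$. The same holds along
subsequences.

\paragraph{The limiting equations.}
Let $s_p=s_\Sigma(\hat w)$ and rescale the weights as
\[
 v=\frac{\hat w}{\sqrt{s_p}},\qquad
 \mu_p=\frac1p\sum_iv_i,\qquad \nu_p=\frac1p\sum_iv_i^2 .
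\]
Then $\rho_p=\mu_p/\sqrt{\nu_p}$ and $s_p=\nu_p+\Omega\mu_p^2$. The definition
of $\xi$ becomes
\begin{equation}\label{eq:coordinate}
 v_i+\Omega\mu_p-\frac1{v_i}=\sqrt{s_p}\,\xi_i,
 \qquad\text{that is,}\qquad
 v_i=\psi\bigl(\sqrt{s_p}\,\xi_i-\Omega\mu_p\bigr).
\end{equation}
Multiply the first form by $v_i$ and average over $i$. Since $v_i>0$ and
$\nu_p\le s_p$, the Cauchy--Schwarz inequality and \eqref{eq:lln} give
\begin{equation}\label{eq:bounded}
 s_p-1=\frac{\sqrt{s_p}}p\sum_iv_i\xi_i
 \le s_p\Bigl(\frac1p\sum_i(\xi_i)_+^2\Bigr)^{1/2}
 =s_p\Bigl(\frac1{\sqrt{2\alpha}}+o(1)\Bigr).
\end{equation}
As $2\alpha>1$, the sequence $s_p$ is bounded, and so is $(\mu_p,\nu_p)$.
Because $0<\psi(x)\le1+|x|$, we may apply \eqref{eq:lln} to the second form of
\eqref{eq:coordinate} and to its square. Thus every limit point $(\mu,\nu)$ of
$(\mu_p,\nu_p)$ solves \eqref{eq:system}. It lies in $\R_+^2$ because $V>0$.
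In particular, a solution exists.

\paragraph{Uniqueness.}
We use convexity in $L^2$, a known device for such systems (see e.g.\
\cite{AMS}). Consider the inner product
$\langle U,U'\rangle=\E[UU']+\Omega\,\E U\,\E U'$. Given a solution of
\eqref{eq:system}, put $s=\nu+\Omega\mu^2$ and $U=\sqrt s\,V>0$. Then
\[
 \langle U,U\rangle=s^2,\qquad
 \frac{U+\Omega\,\E U}{s}-\frac1U=\frac Z{\sqrt\alpha},
\]
and each term of the last equation is in $L^2$. Let $(s',U')$ come from another
solution. Subtract the two equations, multiply by $U-U'$ and take expectations:
\[
 (s+s')\Bigl(1-\frac{\langle U,U'\rangle}{ss'}\Bigr)
 +\E\frac{(U-U')^2}{UU'}=0 .
\]
The first term is nonnegative by the Cauchy--Schwarz inequality. Hence $U=U'$,
so $s=s'$ and the two solutions coincide.

It follows that $(\mu_p,\nu_p)\to(\mu,\nu)$ and $\rho_p\to\mu/\sqrt\nu$. Since
$V$ is positive and not constant, $0<\mu<\sqrt\nu$. This proves
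Theorem~\ref{thm:spike}.

\paragraph{The case $\Omega=0$.}
The even parts of $\psi(x)$ and $\psi(x)^2$ are $\sqrt{1+x^2/4}$ and $1+x^2/2$.
So \eqref{eq:system} reads
\[
 \mu=\E\sqrt{1+\frac{\nu Z^2}{4\alpha}},\qquad \nu=1+\frac{\nu}{2\alpha}.
\]
Thus $1/\nu=1-1/(2\alpha)$, and $\mu/\sqrt\nu$ equals \eqref{eq:identity}.
This proves Theorem~\ref{thm:identity}.

\section{Comparison with the replica solution}\label{sec:compare}

This section is not needed for the theorems. Let $\rho=\mu/\sqrt\nu$ be the
true limit and $\tilde\rho$ the value claimed in \cite{Sei}. For $\Omega=0$,
$\tilde\rho$ is \eqref{eq:sei1}. For $\Omega>0$, it is
$\tilde\mu/\sqrt{\tilde\nu}$, where $\tilde\mu$ minimizes
\[
 g(m)=\frac m2+\frac{\Omega+1}{2\Omega(\Omega m+1)}
 +\frac12\log\frac{\Omega m+2}{(\Omega m+1)(\Omega m+2-1/\alpha)}
\]
over $m>0$, and
\begin{equation}\label{eq:seinu}
 \tilde\nu=-\Omega\tilde\mu^2
 +\frac{(\Omega\tilde\mu+1)(\Omega\tilde\mu+2)}{\Omega\tilde\mu+2-1/\alpha}.
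\end{equation}
An explicit quantity separates the two values; see Appendix~\ref{app:compare}
for the proof.

\begin{proposition}\label{prop:compare}
For all $\alpha\ge1$ and $\Omega\ge0$,
\[
 \rho\le\sqrt{\frac{\alpha(\Omega+2)^2-1}{\alpha(\Omega+2)^2+\Omega}}
 <\tilde\rho .
\]
\end{proposition}

For example, take $\alpha=1$. If $\Omega=0$, then $\rho\approx0.849$ and
$\tilde\rho\approx0.884$. If $\Omega=1$, then $\rho\le\sqrt{4/5}\approx0.894$
and $\tilde\rho\approx0.921$.

Sei himself reported a gap between his formulas and simulations at small
$\alpha$, and mentioned replica symmetry breaking as a possible cause. A more
likely source is in Lemmas~2 and~3 of \cite{Sei}. There the integral over the
replicas of a single coordinate is replaced by a Laplace approximation,
although its exponent does not grow with $p$.

\section{Discussion}\label{sec:discussion}

The proof also answers two questions left open in \cite{Sei}. The first is the
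limit distribution of the weights. By \eqref{eq:lln} and
\eqref{eq:coordinate}, the empirical distribution of
$\hat w_1,\dots,\hat w_p$ converges almost surely to the law of
$\sqrt{\nu+\Omega\mu^2}\,V$.

The second is the range $-1<\Omega<0$, where Theorem~\ref{thm:spike} remains
true. The form $\langle\cdot,\cdot\rangle$ is still an inner product and
$s_p\ge(1+\Omega)\nu_p$, so only the inequality in \eqref{eq:bounded} needs a
change. Put $d=p^{-1}\sum_iv_i\xi_i$. The Cauchy--Schwarz inequality, without
and with centering of $v$, gives
\[
 2\alpha d_+^2\le\nu_p+o(\nu_p),\qquad
 \alpha d_+^2\le\nu_p-\mu_p^2+o(\nu_p).
\]
Adding these with weights $1+\Omega$ and $-\Omega$ yields
$(2+\Omega)\alpha d_+^2\le s_p+o(s_p)$. Since $s_p-1=\sqrt{s_p}\,d$ and
$(2+\Omega)\alpha>1$, the sequence $s_p$ is again bounded.

Inequality \eqref{eq:key} holds for every $\Sigma$, so it may be useful for
other covariance models, although the equation $T_\Sigma(w)=\xi$ then no longer
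separates into coordinates. We have not treated $n<p$, where \eqref{eq:scaling}
may have no solution. Non-Gaussian data would need a different idea, since
Lemma~\ref{lem:density} rests on rotation invariance.

\begin{thebibliography}{9}

\bibitem{AMS}
Asgari, K., Montanari, A.\ and Saeed, B.\ (2025).
Local minima of the empirical risk in high dimension: general theorems and
convex examples, arXiv:2502.01953.

\bibitem{BSY}
Bando, T., Sei, T.\ and Yata, K.\ (2022).
Consistency of the objective general index in high-dimensional settings,
{\em J.\ Multivariate Anal.}, {\bf 189}, 104938.

\bibitem{Gordon}
Gordon, Y.\ (1985).
Some inequalities for Gaussian processes and applications,
{\em Israel J.\ Math.}, {\bf 50}, 265--289.

\bibitem{MBB}
Maillard, A., Ben Arous, G.\ and Biroli, G.\ (2019).
Landscape complexity for the empirical risk of generalized linear models,
arXiv:1912.02143.

\bibitem{MO}
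Marshall, A.~W.\ and Olkin, I.\ (1968).
Scaling of matrices to achieve specified row and column sums,
{\em Numer.\ Math.}, {\bf 12}, 83--90.

\bibitem{Muirhead}
Muirhead, R.~J.\ (1982).
{\em Aspects of Multivariate Statistical Theory}, Wiley.

\bibitem{Sei}
Sei, T.\ (2018).
Inconsistency of diagonal scaling under high-dimensional limit: a replica
approach, arXiv:1808.05781.

\bibitem{TOH}
Thrampoulidis, C., Oymak, S.\ and Hassibi, B.\ (2014).
The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Fix $w$. We first carry out the classical splitting of a Wishart matrix (cf.\
\cite[Section~3.2]{Muirhead}). Put $\sigma=\sqrt{w^\top\Sigma w}=\sqrt p\,s$
and $\gamma=Xw/\sigma\sim N(0,I_n)$. Gaussian regression gives
$X=\gamma(\Sigma w)^\top/\sigma+G$, where $G$ is independent of $\gamma$, has
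independent $N(0,\Sigma_w)$ rows, and satisfies $Gw=0$. Multiply $X$ on the
left by an orthogonal matrix that depends only on $\gamma$ and sends $\gamma$
to $(\|\gamma\|,0,\dots,0)^\top$. This changes neither $S$ nor the conditional
law of $G$. Separating the first row from the others, we get
\[
 nS=aa^\top+Y^\top Y,\qquad a=\|\gamma\|\,\Sigma w/\sigma+\eta,
\]
where $\|\gamma\|$, $\eta\sim N(0,\Sigma_w)$ and $Y$ are independent, and $Y$
is as in the lemma. Put $u=a/\sqrt{\alpha_p}$. From $Yw=0$ and
$a^\top w=\sigma\|\gamma\|>0$ we obtain $s_S(w)=u^\top w/p$ and
$S_w=Y^\top Y/n$, and
\begin{equation}\label{eq:split}
 T_S(w)=u-\frac1w,\qquad
 DT_S(w)=W^{-2}+\frac{p}{u^\top w}\,\frac{Y^\top Y}{n}.
\end{equation}
If $\|\gamma\|$ were replaced by a standard normal variable, $u$ would have
density $\varphi$. The density of $\|\gamma\|$ is $x_+^{n-1}/c_n$ times the
standard normal density, and $\|\gamma\|=\sqrt n\,u^\top w/(ps)$. Hence $u$,
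which is independent of $Y$, has density
\[
 q_w(u)=\frac1{c_n}\Bigl(\frac{\sqrt n\,u^\top w}{ps}\Bigr)_+^{n-1}\varphi(u).
\]

Now let $h\ge0$ be continuous with compact support in $\R_+^p$, and let
$\delta_\varepsilon$ be the uniform probability density on the ball of radius
$\varepsilon$ about $0\in\R^p$. Since $T_S$ is a diffeomorphism onto an open
set and $T_S(\hat w)=0$, the substitution $x=T_S(w)$ shows that
\[
 \int h(w)\,\delta_\varepsilon(T_S(w))\det DT_S(w)\dd w
\]
is at most $\sup h$ and tends to $h(\hat w)$ as $\varepsilon\to0$. By dominated
convergence, Fubini's theorem and \eqref{eq:split},
\[
 \E h(\hat w)=\lim_{\varepsilon\to0}\iint
 h(w)\,\delta_\varepsilon(u-1/w)\,K(w,u)\dd u\dd w,
\]
where
\[
 K(w,u)=q_w(u)\,
 \E_Y\det\Bigl(W^{-2}+\frac{p}{u^\top w}\,\frac{Y^\top Y}{n}\Bigr).
\]
The last expectation is a polynomial in $1/(u^\top w)$ and the entries of
$W^{-2}$ and $\Sigma_w$. So $K$ is continuous on $\{u^\top w>0\}$, an open set
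containing the compact set $\{(w,1/w):w\in\operatorname{supp}h\}$. The limit is
therefore $\int h(w)K(w,1/w)\dd w$. Finally, $K(w,1/w)=f(w)$ because
$(1/w)^\top w=p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
For a $p\times p$ matrix $A$ with principal submatrices $A_{JJ}$,
\[
 \det(W^{-2}+A)=\sum_{J\subset\{1,\dots,p\}}\det A_{JJ}\prod_{i\notin J}w_i^{-2}.
\]
We compare $A=Y^\top Y/n$ with $A=\Sigma_w/s$ term by term. Let $k=|J|$. If
$k>n-1$, the first minor vanishes and the second is nonnegative. Suppose
$k\le n-1$. The determinant of a $k\times k$ standard Gaussian matrix is a sum
of $k!$ orthonormal terms, so its second moment is $k!$. The Cauchy--Binet
formula then gives
\[
 \E\det(Y^\top Y/n)_{JJ}
 =\binom{n-1}{k}\frac{k!}{n^k}\det(\Sigma_w)_{JJ}
 =(n-1)!\Bigl(\frac sn\Bigr)^{n-1}\,
 \frac{(n/s)^{n-1-k}}{(n-1-k)!}\,\det(\Sigma_w/s)_{JJ}.
\]
The last fraction is at most $e^{n/s}$. Summing over $J$ proves the lemma,
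since $W^{-2}+\Sigma_w/s=DT_\Sigma(w)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

The function $x\mapsto(1-x^2)/(1+\Omega x^2)$ is strictly decreasing for $x>0$.
Applying it to the three terms in the proposition, we see that it suffices to
prove
\begin{equation}\label{eq:sandwich}
 \frac{\nu-\mu^2}{\nu+\Omega\mu^2}\ \ge\ \frac1{\alpha(\Omega+2)^2}
 \ >\ \frac{\tilde\nu-\tilde\mu^2}{\tilde\nu+\Omega\tilde\mu^2}.
\end{equation}

For the first inequality, put $\tau=\sqrt{(\nu+\Omega\mu^2)/\alpha}$,
$L=\Omega\mu-\tau Z$ and $R=\sqrt{L^2+4}$. Then $V=\psi(-L)=(R-L)/2$, so
$\E R=(\Omega+2)\mu$. Both $R$ and
\[
 \E\bigl[L/R\bigm||L|\bigr]=\frac{|L|}{R}\tanh\frac{\Omega\mu|L|}{\tau^2}
\]
are nondecreasing functions of $|L|$, so their covariance is nonnegative. This
says that $\E R\cdot\E[L/R]\le\E L=\Omega\mu$, and hence
\[
 \E\psi'(-L)=\frac{1-\E[L/R]}2\ge\frac1{\Omega+2}.
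\]
By the Cauchy--Schwarz inequality and Gaussian integration by parts,
\[
 \nu-\mu^2\ge(\E[ZV])^2=\tau^2\bigl(\E\psi'(-L)\bigr)^2
 \ge\frac{\tau^2}{(\Omega+2)^2},
\]
as required.

For the second inequality, put
\[
 y=\Omega\tilde\mu,\qquad \kappa=\frac{y+1}{\alpha(y+2)(y+2-1/\alpha)}>0 .
\]
For $\Omega>0$, differentiation gives
$2(y+1)^2g'(\tilde\mu)=\Omega\{(y+2)(\tilde\mu-1)-(y+1)\kappa\}$. Therefore
\begin{equation}\label{eq:stationary}
 (y+2)(\tilde\mu-1)=(y+1)\kappa .
\end{equation}
For $\Omega=0$, define $\tilde\mu$ and $\tilde\nu$ by \eqref{eq:stationary} and
\eqref{eq:seinu}; then $\tilde\mu/\sqrt{\tilde\nu}$ equals \eqref{eq:sei1}. In
both cases $\tilde\mu>1$ and $y\ge\Omega$. Equation \eqref{eq:seinu} can be
written as
\[
 \tilde\nu+y\tilde\mu=y+1+(y+2)\kappa=\alpha(y+2)^2\kappa .
\]
With \eqref{eq:stationary}, the first equality gives
$\tilde\nu-2\tilde\mu+1=\kappa$. Hence
\[
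 \frac{\tilde\nu-\tilde\mu^2}{\tilde\nu+\Omega\tilde\mu^2}
 =\frac{\kappa-(\tilde\mu-1)^2}{\alpha(y+2)^2\kappa}
 <\frac1{\alpha(\Omega+2)^2},
\]
which completes the proof of \eqref{eq:sandwich}. \qed

\end{document}
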